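# A Short Proof of Auchmuty's Index Theorem for Non-Convex Dual Variational Principles

Claude

*Autonomous unpublished manuscript*

Suppose that a primal and a dual functional on $\mathbb R^n$ both arise by partial maximization, or both by partial minimization, of one Lagrangian. Auchmuty proved, under smoothness and non-singularity assumptions, that corresponding critical points are non-degenerate together and then have the same Morse index. We prove this by expanding one inequality to second order. We assume that the Lagrangian and its partial optimizers are $C^2$ and that the diagonal blocks of its Hessian are non-singular. No Schur complement, matrix inverse or block factorization is used. The last sections give a Banach space version and two examples.

## 1. INTRODUCTION

A non-convex minimization problem often has a dual which is again a minimization problem. Toland [8] developed such a duality, and Auchmuty [3] extended it using Lagrangians. The optimal values alone say little about the other critical points. The central result of [3] is that corresponding critical points have the same type. This is Theorem 5.3 of [3], together with its counterpart for the second type of Lagrangian, Theorem 5.4. Our aim is a simpler proof of both.

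The proof in [3] differentiates the stationarity equations and solves for the derivatives of the optimizers. This identifies the primal and dual Hessians as the two Schur complements in the Hessian of the Lagrangian. They are then compared by simultaneous diagonalization and Sylvester's law. For a special class of Lagrangians, Gao and Wu [5] and Zălinescu [9] also compute both Hessians and compare them by matrix arguments. Zhang [10] treats differences of convex functions through the topology of their sublevel sets.

The shortest earlier route that we know keeps the computation of the Schur complements and then applies Haynsworth's inertia formula [6] twice. That formula rests on a block factorization and Sylvester's law.

The proof below needs neither the computation nor the formula. Let $f$ and $h$ be the two partial suprema of $L$, and let $\xi(x)$ maximize $L(x,\cdot)$. Then
$$f(x)=L(x,\xi(x))\le h(\xi(x)).$$
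The second-order terms of this line show that $D\xi$ embeds each subspace on which the Hessian of $f$ is positive (or non-negative) into one on which the Hessian of $h$ is. Symmetry finishes the proof, and $D\xi$ is never calculated.

The inequality is immediate from the definitions. It appears in [3, Lemmas 4.1 and 4.4], where it is applied to values and local minima. The idea of comparing two functionals by an inequality which is sharp at critical points is also known. It is used for action functionals by Abbondandolo and Schwarz [2] and Abbondandolo and Kang [1], and for the Morse indices of a convex integrand and its dual by Batista, Han and Nishimura [4]. Our contribution is the observation that this comparison alone gives Auchmuty's theorem, including the assertion about degeneracy.

Section 2 contains the definitions and Section 3 the proof. The rest is supplementary. Section 4 treats general spaces, and Sections 5 and 6 give examples. The second example shows that the non-smooth statements on local minima in [3, Theorems 6.2 and 6.3] need a further hypothesis. No result of [3] is used.

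## 2. LAGRANGIANS AND DUAL FUNCTIONALS

Let $L:X\times Y\to[-\infty,\infty]$. In the terminology of [3], $L$ is a Lagrangian of *type I* for $f$, with *anomalous dual* $h$, when
$$f(x)=\sup_{y\in Y}L(x,y),\qquad h(y)=\sup_{x\in X}L(x,y).\tag{2.1}$$
It is of *type II* for $f$, with dual $g$, when
$$f(x)=\inf_{y\in Y}L(x,y),\qquad g(y)=\inf_{x\in X}L(x,y).\tag{2.2}$$

Take $X=\mathbb R^n$ and $Y=\mathbb R^m$, and consider the following conditions at a point $(\hat x,\hat y)$. For type II, read $g$ in place of $h$.

**(A1)** $L$ is finite and $C^2$ near $(\hat x,\hat y)$, and $DL(\hat x,\hat y)=0$.

**(A2)** There are $C^2$ maps $\xi$ and $\eta$, defined near $\hat x$ and $\hat y$ respectively, such that $\xi(\hat x)=\hat y$, $\eta(\hat y)=\hat x$ and
$$f(x)=L(x,\xi(x)),\qquad h(y)=L(\eta(y),y).$$

**(A3)** $A=D_x^2L(\hat x,\hat y)$ and $B=D_y^2L(\hat x,\hat y)$ are non-singular.

All three are among the hypotheses of [3, Theorems 5.3 and 5.4]. Those theorems also assume that $n=m$, that the optimizers are unique, that $A$ or $B$ is definite, and that the mixed block of $D^2L(\hat x,\hat y)$ is non-singular.

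The *Morse index* $i$ of a critical point is the number of negative eigenvalues of the Hessian, and its *nullity* is the number of zero eigenvalues. The point is *non-degenerate* if its nullity is $0$.

For a quadratic form $q$, let $p(q)$ be the largest dimension of a subspace on which $q$ is positive-definite, and let $\bar p(q)$ be the largest dimension of a subspace on which $q\ge0$. These are the numbers of positive and of non-negative eigenvalues of $q$. Indeed, the corresponding eigenvectors span such a subspace, and any subspace of larger dimension contains a non-zero vector in the span of the remaining eigenvectors.

## 3. THE FINITE DIMENSIONAL THEOREM

**Theorem 3.1.** *Let $L$ be of type I and obey (A1)–(A3). Then $\hat x$ and $\hat y$ are critical points of $f$ and $h$ with the same nullity, and*
$$i(\hat x)-i(\hat y)=n-m.$$
*In particular, $\hat x$ is non-degenerate iff $\hat y$ is, and $i(\hat x)=i(\hat y)$ when $n=m$.*

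*Proof.* By (A1), (A2) and the chain rule, $f$ and $h$ are $C^2$ near $\hat x$ and $\hat y$, with $Df(\hat x)=0$, $Dh(\hat y)=0$ and $f(\hat x)=L(\hat x,\hat y)=h(\hat y)$. Let $q_f,q_L,q_h$ be the Hessian quadratic forms at these points, and put $E=D\xi(\hat x)$. For $x$ near $\hat x$, the definition of $h$ gives
$$f(x)=L(x,\xi(x))\le h(\xi(x)).\tag{3.1}$$
Set $x=\hat x+tu$, so that $\xi(x)=\hat y+tEu+o(t)$, and apply Taylor's formula. The constant terms agree and all three gradients vanish, so the terms in $t^2$ give
$$q_f(u)=q_L(u,Eu)\le q_h(Eu).\tag{3.2}$$
Since $\hat x$ maximizes $L(\cdot,\hat y)$ and $A$ is non-singular,
$$q_L(u,0)<0\qquad\text{for }u\ne0.\tag{3.3}$$

Let $V$ be a subspace on which $q_f\ge0$. By (3.3) and the equality in (3.2), $E$ is injective on $V$. By the inequality in (3.2), $q_h\ge0$ on $EV$, and $q_h$ is positive-definite on $EV$ if $q_f$ is positive-definite on $V$. Hence
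$$\bar p(q_f)\le\bar p(q_h),\qquad p(q_f)\le p(q_h).$$
The hypotheses are symmetric in $x$ and $y$, so both inequalities are equalities. The theorem follows, since the nullity is $\bar p-p$ and the indices are $n-\bar p(q_f)$ and $m-\bar p(q_h)$. ∎

**Theorem 3.2.** *Let $L$ be of type II and obey (A1)–(A3). Then, for any $n$ and $m$, the points $\hat x$ and $\hat y$ are critical points of $f$ and $g$ with the same nullity and the same Morse index.*

*Proof.* The functions $-L,-f,-g$ obey (2.1) and (A1)–(A3). The preceding proof shows that $-q_f$ and $-q_g$ have the same nullity and the same number of positive eigenvalues. ∎

These two theorems contain Theorems 5.3 and 5.4 of [3].

**Corollary.** *Assume (A1)–(A3) for a Lagrangian of either type, with $n=m$, and let $\hat x$ or $\hat y$ be non-degenerate. Then $\hat x$ is a local minimum (maximum) of $f$ iff $\hat y$ is a local minimum (maximum) of the dual functional.*

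*Proof.* Both points are non-degenerate and have the same index. A non-degenerate critical point is a local minimum iff its index is $0$, and a local maximum iff its index is $n$. ∎

*Remarks.* Haynsworth's formula also removes the assumptions on the dimensions and on the mixed block, so we claim no novelty for that extra generality.

Condition (A3) cannot be omitted. For $L(x,y)=-x^4-y^2$, (2.1) gives $f(x)=-x^4$ and $h(y)=-y^2$, and the origin is degenerate only for $f$.

## 4. CORRESPONDENCE IN GENERAL SPACES

The proof above does not invert $A$ or $B$, so it applies when they are merely injective. For a quadratic form on a Banach space, define $p$ and $\bar p$ as before, taking suprema over finite dimensional subspaces and allowing the value $\infty$. The Morse index of a critical point with Hessian $q$ is then $p(-q)$.

**Theorem 4.1.** *Let $X,Y$ be real Banach spaces. Assume (A1) and (A2) with Fréchet derivatives, and let $A:X\to X^*$ and $B:Y\to Y^*$ be injective.*

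(i) *For type I, $p(q_f)=p(q_h)$ and $\bar p(q_f)=\bar p(q_h)$.*

(ii) *For type II, $\hat x$ and $\hat y$ have the same Morse index, and $\bar p(-q_f)=\bar p(-q_g)$.*

*Proof.* In case (i) the form $-\langle A\,\cdot,\cdot\rangle$ is positive semi-definite. By the Cauchy–Schwarz inequality, $\langle Au,u\rangle=0$ implies $Au=0$, and so $u=0$. Thus (3.3) holds, and the two equalities follow as in Theorem 3.1. For (ii), apply (i) to $-L$. ∎

Without derivatives, the same comparison transfers local minima, provided the points being compared stay close to $(\hat x,\hat y)$. The next proposition is the argument of [3, Section 6] with this requirement made explicit.

**Proposition 4.2.** *Let $X,Y$ be topological spaces. Write $d=h$ for type I and $d=g$ for type II, and assume $f(\hat x)=d(\hat y)$. Suppose that for each neighborhood $U$ of $\hat x$ there is a neighborhood $W$ of $\hat y$ such that each $y\in W$ with $d(y)<\infty$ admits an $x\in U$ obeying*
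$$L(x,y)=f(x)\quad\text{(type I)},\qquad L(x,y)=g(y)\quad\text{(type II)}.\tag{4.1}$$
*If $\hat x$ is a local minimum of $f$, then $\hat y$ is a local minimum of $d$.*

*Proof.* Choose $U$ on which $f\ge f(\hat x)$. For either type, (4.1) gives $d(y)\ge L(x,y)\ge f(x)\ge f(\hat x)=d(\hat y)$. ∎

Exchanging the variables gives the converse under the symmetric hypothesis.

## 5. EXAMPLE I: DIFFERENCES OF CONVEX FUNCTIONS

Let $k_1:\mathbb R^m\to\mathbb R$ and $k_2:\mathbb R^n\to\mathbb R$ be $C^3$ functions with positive-definite Hessians and superlinear growth. Each gradient $Dk_j$ is then a $C^2$ diffeomorphism whose inverse is the gradient of the polar $k_j^*$. For any $m\times n$ matrix $M$, the Lagrangian
$$L(x,y)=k_2(x)+k_1^*(y)-\langle Mx,y\rangle$$
is of type II, with
$$f(x)=k_2(x)-k_1(Mx),\qquad g(y)=k_1^*(y)-k_2^*(M^Ty).$$
The optimizers are $\xi(x)=Dk_1(Mx)$ and $\eta(y)=Dk_2^*(M^Ty)$.

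Let $\hat x$ be a critical point of $f$ and put $\hat y=\xi(\hat x)$. Then $Dk_2(\hat x)=M^T\hat y$, so $\eta(\hat y)=\hat x$ and (A1)–(A3) hold. By Theorem 3.2, $\hat y$ is a critical point of $g$ with the same index and nullity as $\hat x$, whatever the shape and rank of $M$.

## 6. EXAMPLE II: A LOCAL MINIMUM WHICH DOES NOT TRANSFER

Theorems 6.2 and 6.3 of [3] assert that local minima, not necessarily strict, correspond at a point which optimizes $L$ in each variable separately. They assume an invertible coupling operator, separate convexity and lower semi-continuity, and that certain partial subdifferentials are non-empty and upper semi-continuous. These assumptions do not suffice.

Take $X=Y=\mathbb R$ and $\varphi(x)=(\max\{|x|-1,0\})^2$. For $a>0$,
$$(a\varphi)^*(y)=\sup_{s\ge0}\,\bigl[(1+s)|y|-as^2\bigr]=|y|+\frac{y^2}{4a}.$$
Consider
$$L_{\rm I}(x,y)=xy-\varphi(x)-|y|-\tfrac12y^2,\qquad L_{\rm II}(x,y)=xy+\tfrac12\varphi(x)+|y|+\tfrac14y^2.$$
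Using (2.1) for $L_{\rm I}$ and (2.2) for $L_{\rm II}$, one finds the same functionals:
$$f(x)=-\tfrac12\varphi(x),\qquad h(y)=g(y)=-\tfrac14y^2.$$

The origin maximizes $L_{\rm I}$, and minimizes $L_{\rm II}$, in each variable separately. The coupling operator is the identity. The partial functions of $L_{\rm II}$ and of the Hamiltonian $xy-L_{\rm I}$ are finite convex functions on $\mathbb R$, and so are their polars. All their subdifferentials are therefore non-empty and upper semi-continuous [7, Theorem 23.4 and Corollary 24.5.1]. Thus conditions (L1)–(L8) of [3, Section 6] hold.

Since $f$ vanishes on $[-1,1]$, the point $0$ is a local minimum of $f$. It is, however, a strict maximum of $g$ and $h$. The hypothesis of Proposition 4.2 fails here, because for $y\ne0$ condition (4.1) forces $|x|=1+|y|$. This example does not affect Theorems 5.3 and 5.4 of [3], whose optimizers are smooth.
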